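\documentclass{article}
\usepackage[margin=1.1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,bm,booktabs}
\usepackage{algorithm,algpseudocode}
\usepackage{hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\Prob}{\mathbb{P}}
\newcommand{\cP}{\mathcal{P}}
\newcommand{\cC}{\mathcal{C}}
\newcommand{\TV}{\mathrm{TV}}
\newcommand{\JSD}{\mathrm{JSD}}
\newcommand{\Div}{\mathrm{Div}}
\newcommand{\pd}{p_{\mathrm{data}}}
\newcommand{\pmix}{p_{\mathrm{mix}}}
\newcommand{\dirac}[1]{\bm{\delta}_{#1}}

\title{Exact Divergence Control for Generative Adversarial Nets:\\
How far from the training distribution can we promise to be?}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
A generative adversarial network (GAN) is trained to reproduce the distribution of its data. Truong (2022) asked for a different distribution at a controlled distance $\delta$, and showed that sparse additive noise keeps the distance at most $\delta$. We replace this inequality by an equality. For every $\delta\in[0,1)$, one preprocessing rule, which sees only samples, puts the optimal generator at Jensen--Shannon divergence exactly $\delta$ from every data distribution on $\R^d$. The same holds for total variation, and $\delta=1$ is impossible. We also determine the largest $f$-divergence that any adaptive rule can guarantee with $m$ samples per output on average. For integer $m$ it is $\int_0^1 f(mu^{m-1})\,du$, so independent additive noise guarantees no positive distance. Finally, equality for all distributions requires an unbounded number of samples, while total variation can be controlled to within $\epsilon$ with $\Theta(\log(1/\epsilon))$ samples.
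\end{abstract}

\section{INTRODUCTION}\label{sec:intro}
A generative model turns a collection of examples into a source of further examples. It is usually judged by how closely it matches the distribution behind the collection. In design problems one wants instead a population that resembles the old one and differs from it by a chosen amount. The old distribution is unknown, and without further assumptions its total variation or Jensen--Shannon distance to a given model cannot be estimated uniformly well from samples. We therefore build the distance into the way the training examples are prepared.

\subsection{Related Papers}
Goodfellow et al.\ \cite{gan} introduced GANs and identified the optimal generator as the data distribution. Truong \cite{truong} proposed to add to each training example an independent noise vector that vanishes with probability $1-\delta$. The main theorem of that paper gives $\TV(\pd,p_g)\le\delta$ for the optimal generator, and hence $\JSD(\pd,p_g)\le\delta$. It gives no lower bound.

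The closest results with an equality come from best-of-$n$ sampling, which keeps the highest-ranked of $n$ independent samples. Beirami et al.\ \cite{beirami} showed that the customary formula $\ln n-(n-1)/n$ for its Kullback--Leibler divergence from the input is in general only an upper bound. Mroueh \cite{mroueh} extended the bound to $f$-divergences, including total variation, and gave continuity conditions for equality. Thus exact control for atomless data is essentially known. It fails when there are atoms: best-of-$n$ does not move a point mass at all. These papers also leave aside whether another rule could guarantee a larger divergence at the same cost.

That question is a minimal displacement problem in the sense of Goebel \cite{goebel}. A rule with $m$ samples acts on distributions as an $m$-Lipschitz map in total variation, so Goebel's argument limits its guaranteed displacement to $1-1/m$. Bi et al.\ \cite{bi} recently studied a complementary problem, namely the least distance between the output and data distributions when individual outputs must avoid the training examples.

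We also use Bernoulli factories, which turn a coin of unknown bias into a coin whose bias is a given function of it \cite{keane}. Our Lemma~\ref{lem:coin} adapts the sample-halving argument of Nacu and Peres \cite[Lemma~6 and Proposition~10]{nacu} to functionals of an arbitrary distribution. It is written as a randomized telescoping sum, as in Rhee and Glynn \cite{rhee}. Koskela et al.\ \cite{koskela} used such sums to build factories for smooth functions of one coin.

\subsection{Motivations}
An upper bound on the divergence is satisfied by a generator that changes nothing. To know that the generated distribution is new, we need a lower bound as well, and ideally the two should agree. The guarantee should cover distributions with atoms, since recorded data are often quantized or duplicated. We also want to know how many training examples such a guarantee consumes.

As in \cite{gan,truong}, we work at the population level. Our statements concern the distribution of a preprocessed example, averaged over the samples used to make it. We do not study the estimation error or the optimization dynamics of a finite network.

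\subsection{Contributions}
\begin{itemize}
\item We achieve $\JSD(\pd,p_g)=\delta$, or $\TV(\pd,p_g)=\delta$, for all data distributions with a single rule. This is possible exactly when $\delta<1$ (Theorem~\ref{thm:main}).
\item We find the largest divergence that can be guaranteed with a given expected number of samples, among all adaptive rules and for all $f$-divergences with $f(0)<\infty$ (Theorem~\ref{thm:cost}). For total variation and an integer budget $m\ge2$, the bound $1-1/m$ is replaced by the exact value $(1-1/m)\,m^{-1/(m-1)}$.
\item We show that unbounded sampling is necessary in Theorem~\ref{thm:main}, and that the best accuracy in total variation with at most $m$ samples is $e^{-\Theta(m)}$ (Theorem~\ref{thm:atoms}).
\item We give two-sided bounds for mixtures of datasets and imperfectly trained generators (Theorem~\ref{thm:mix}).
\end{itemize}

\subsection{Notations}
Let $\cP$ be the set of Borel probability measures on $\R^d$. We write $\dirac{x}$ for the point mass at $x$, $|\mu|$ for the mass of a measure $\mu$, and $\mu\wedge\nu$ for the minimum of two measures. The symbol $\log$ has base $2$.

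Throughout, $f:[0,\infty)\to\R$ is continuous and convex with $f(1)=0$. If $q=\rho p+q_s$ with $q_s\perp p$, set
\[
\Div_f(p,q)=\int f(\rho)\,dp+|q_s|\lim_{t\to\infty}\frac{f(t)}t,\qquad 0\cdot\infty=0 .
\]
The choices $f(t)=\frac12|t-1|$ and $f(t)=\frac12[t\log t-(1+t)\log\frac{1+t}2]$ give $\TV$ and $\JSD$. Both take values in $[0,1]$, and $\Div$ without a subscript stands for either of them. Put
\[
E_\lambda(p,q)=\sup_A\{\lambda p(A)-q(A)\}=\int(\lambda-\rho)_+\,dp=\lambda-|\lambda p\wedge q| .
\]
We use the standard representation
\begin{equation}\label{eq:rep}
1-\Div(p,q)=\int_0^\infty|\lambda p\wedge q|\,\omega(d\lambda),
\end{equation}
where $\omega=\dirac{1}$ for $\TV$ and $\omega(d\lambda)=d\lambda/(2\lambda(1+\lambda)\ln 2)$ for $\JSD$. The second case follows by inserting the densities of $p$ and $q$ in
\begin{equation}\label{eq:psi}
\psi(s,t):=\int_0^\infty\frac{\min\{\lambda s,t\}\,d\lambda}{2\lambda(1+\lambda)\ln2}
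=\frac s2\log\Big(1+\frac ts\Big)+\frac t2\log\Big(1+\frac st\Big).
\end{equation}

Let $\prec$ be the lexicographic order on $\R^d$. A set $A$ is a \emph{lower set} if $y\prec x\in A$ implies $y\in A$. Lower sets are Borel, by induction on $d$. We write
\[
\|p-\tilde p\|=\sup_{A\text{ lower}}|p(A)-\tilde p(A)| .
\]
Fix any $\eta>0$ and let $\sigma x=x+(\eta,0,\dots,0)$. The shift $\sigma$ preserves the order, and $x\prec\sigma x$.

\section{THEORETICAL RESULTS}\label{sec:theory}
In a GAN, a generator $G$ with output distribution $p_g$ plays against a discriminator $D:\R^d\to[0,1]$. When the real examples have distribution $q$, the generator minimizes
\[
C_q(G)=\sup_D\Big\{\E_{x\sim q}[\log D(x)]+\E_{x\sim p_g}[\log(1-D(x))]\Big\}.
\]

\begin{theorem}[\cite{gan}]\label{thm:gan}
We have $C_q(G)=-2+2\,\JSD(q,p_g)$. In particular, the minimum over all distributions $p_g$ is attained only at $p_g=q$.
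\end{theorem}

We may therefore steer the generator by preprocessing the data. A \emph{mechanism} reads independent samples $X_1,X_2,\dots$ from an unknown $p\in\cP$. It may randomize, and it may decide when to stop from what it has read. After an almost surely finite number $N\ge0$ of samples it outputs a point of $\R^d$, whose distribution we denote by $Tp$. Additive noise is a mechanism with $N=1$.

Formally, let the kernel $K_n(x_1,\dots,x_n;A)$ be the conditional probability of stopping at time $n$ with output in $A$. For any measure $\mu$ of mass at most one, put
\[
T\mu=\sum_{n\ge0}\int K_n(x;\cdot)\,\mu^{\otimes n}(dx).
\]
This agrees with $Tp$ on $\cP$, and it shows that
\begin{equation}\label{eq:mono}
\mu\le\mu'\ \Longrightarrow\ T\mu\le T\mu',
\qquad\qquad
|T(up)|=\E_p[u^N]\quad(p\in\cP,\ 0<u\le1).
\end{equation}

\begin{theorem}\label{thm:main}
Let $\Div$ be $\TV$ or $\JSD$, and let $\delta\in[0,1)$. There is a mechanism $T$ such that, for every $\pd\in\cP$, the optimal generator $p_g=T\pd$ for the preprocessed data satisfies
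\begin{equation}\label{eq:main}
\Div(\pd,p_g)=\delta .
\end{equation}
Its output is $X_i$ or $\sigma X_i$ for some $i\le N$, and $\Prob(N>n)\le c_\delta\,n^{-1/4}$ with $c_\delta$ independent of $\pd$, $d$ and $\eta$. For $\delta=1$, no mechanism satisfies \eqref{eq:main} for every $\pd$.
\end{theorem}

As in \cite{truong}, the mechanism passes an example through unchanged unless a coin shows heads. There are two differences. On heads we apply a rule that moves every distribution far enough. The bias of the coin then depends on $\pd$ in just the way that cancels any overshoot, although $\pd$ is never learned.

Let $M\ge1$ be a bounded random integer with generating function $h(u)=\E[u^M]$. The mechanism $B_h$ draws $M$, reads $M$ samples, and finds the largest one, say $x$. It outputs $x$ if this value occurs once, and $\sigma x$ if it occurs more than once. Define
\[
\Delta_f(h)=\int_0^1f(h'(u))\,du ,
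\]
and write $\Delta(h)$ when $f$ corresponds to $\Div$. We need three lemmas, which are proved in Appendices~\ref{app:max}--\ref{app:coin}. The first says that shifting on ties reverses the best-of-$n$ inequality of \cite{beirami,mroueh}. Its equality case is the known best-of-$n$ calculation.

\begin{lemma}\label{lem:max}
For every $p\in\cP$ and every $f$, we have $\Div_f(p,B_hp)\ge\Delta_f(h)$. If $p$ is atomless, then equality holds and $B_hp\ll p$.
\end{lemma}

Neither $\TV$ nor $\JSD$ is continuous for $\|\cdot\|$. The divergence between $p$ and $B_hp$ nevertheless is.

\begin{lemma}\label{lem:holder}
Suppose that $h$ has degree at most $k$ and $h'(0)\ge\beta>0$. There is $H=H(k,\beta)$ such that
\[
|\Div(p,B_hp)-\Div(\tilde p,B_h\tilde p)|\le H\|p-\tilde p\|^{1/2}\qquad(p,\tilde p\in\cP).
\]
\end{lemma}

\begin{lemma}\label{lem:coin}
Let $\beta>0$, and let $\gamma:\cP\to[\beta,1-\beta]$ satisfy $|\gamma(p)-\gamma(\tilde p)|\le H\|p-\tilde p\|^{1/2}$. Suppose that $\gamma(\frac1n\sum_i\dirac{x_i})$ is Borel in $(x_1,\dots,x_n)$ for each $n$. Then one procedure, given samples from any $p\in\cP$, outputs a bit with mean exactly $\gamma(p)$. It reads more than $n$ samples with probability at most $c(H,\beta)\,n^{-1/4}$.
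\end{lemma}

\begin{proof}[Proof of Theorem~\ref{thm:main}]
For $\delta=0$, output $X_1$. Let $0<\delta<1$. Applying \eqref{eq:rep} to the densities $1$ and $h'$ on $[0,1]$ gives
\[
1-\Delta(h)=\int_0^\infty\int_0^1\min\{\lambda,h'(u)\}\,du\,\omega(d\lambda).
\]
The inner integral is at most $\min\{\lambda,1\}$, which is $\omega$-integrable. By dominated convergence, $\Delta(u^k)\to1$ as $k\to\infty$. Choose $k\ge2$ with $\Delta(u^k)>\delta$. By continuity, choose $\gamma_1\in(0,1)$ with $\Delta((1-\gamma_1)u+\gamma_1u^k)\ge\delta$. Put $B=B_{u^k}$ and
\[
\Phi_p(t)=\Div\big(p,(1-t)p+tBp\big),\qquad 0\le t\le1 .
\]
Note that $(1-t)p+tBp=B_hp$ for $h(u)=(1-t)u+tu^k$.

The function $\Phi_p$ is convex and $0\le\Phi_p(t)\le t$, so it is continuous on $[0,1)$. Lemma~\ref{lem:max} gives $\Phi_p(\gamma_1)\ge\delta$. Hence there is $\gamma(p)\in[\delta,\gamma_1]$ with
\begin{equation}\label{eq:gamma}
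\Phi_p(\gamma(p))=\delta .
\end{equation}
Since $\Phi_p(t)/t$ is nondecreasing, for every $t\in[0,1]$ we have
\[
|\Phi_p(t)-\delta|\ge\frac{\delta}{\gamma(p)}\,|t-\gamma(p)|\ge\delta\,|t-\gamma(p)| .
\]
In particular $\gamma(p)$ is unique. Take $t=\gamma(\tilde p)$ and use Lemma~\ref{lem:holder} with $\beta=1-\gamma_1$:
\[
\delta\,|\gamma(\tilde p)-\gamma(p)|\le|\Phi_p(\gamma(\tilde p))-\Phi_{\tilde p}(\gamma(\tilde p))|\le H\|p-\tilde p\|^{1/2}.
\]
The value $\gamma(\frac1n\sum_i\dirac{x_i})$ depends only on the order relations and equalities among the points $x_1,\dots,x_n,\sigma x_1,\dots,\sigma x_n$, so it is Borel.

Lemma~\ref{lem:coin} now supplies a bit with mean $\gamma(p)$. If the bit is $0$, output a fresh sample. If it is $1$, run $B$ on $k$ fresh samples. Then
\[
Tp=(1-\gamma(p))\,p+\gamma(p)\,Bp ,
\]
and \eqref{eq:main} follows from \eqref{eq:gamma} and Theorem~\ref{thm:gan}. At most $k$ samples are read after the bit, which gives the tail bound.

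Finally, let $T$ be any mechanism. Take $p_0\in\cP$ and put $p=\frac12(p_0+Tp_0)$. By \eqref{eq:mono}, the measure $\mu=T(p_0/2)$ is nonzero, $\mu\le Tp$, and $\mu\le Tp_0\le2p$. Hence $|\lambda p\wedge Tp|>0$ for all $\lambda>0$, and \eqref{eq:rep} gives $\Div(p,Tp)<1$.
\end{proof}

We next determine how many samples it takes to guarantee a given divergence. For real $m\ge1$, write $m=k+\theta$ with $k=\lfloor m\rfloor$, and put
\[
h_m(u)=(1-\theta)u^k+\theta u^{k+1}.
\]
The mechanism $B_{h_m}$ reads $m$ samples on average.

\begin{theorem}\label{thm:cost}
Let $\cC$ be $\cP$, the class of atomless distributions, or the class of distributions with a Lebesgue density. For $m\ge1$, let $\mathcal T_m$ be the set of mechanisms such that $Tp\in\cC$ and $\E_pN\le m$ for all $p\in\cC$. Then, for every $f$,
\begin{equation}\label{eq:maximin}
\max_{T\in\mathcal T_m}\ \inf_{p\in\cC}\ \Div_f(p,Tp)=\int_0^1f(h_m'(u))\,du .
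\end{equation}
The mechanism $B_{h_m}$ attains the maximum for all $f$ simultaneously.
\end{theorem}

For $\cC=\cP$ the condition $Tp\in\cC$ is empty. For the other two classes it excludes degenerate rules, such as always outputting the origin. The proof builds a distribution in layers, so that $T$ sends each layer into the next. For a Markov kernel this is the classical construction of an almost invariant measure by averaging along an orbit.

\begin{proof}
Lemma~\ref{lem:max} shows that $B_{h_m}$ belongs to $\mathcal T_m$ and guarantees the right side of \eqref{eq:maximin}. For the converse, fix $T\in\mathcal T_m$ and write $h=h_m$.

For $0<u<1$, the piecewise linear interpolation of $n\mapsto u^n$, $n\ge0$, is convex and decreasing, and its value at $m$ is $h(u)$. By \eqref{eq:mono} and Jensen's inequality,
\begin{equation}\label{eq:mass}
|T(up)|\ge h(u)\qquad(p\in\cC).
\end{equation}
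Fix $\kappa\in(0,1)$. Put $u_j=1-\kappa^j$ for $j\ge0$, and for $j\ge1$ put
\[
w_j=u_j-u_{j-1},\qquad v_j=h(u_j)-h(u_{j-1}).
\]
Both sequences are positive and sum to one, and $w_{j+1}=\kappa w_j$. We construct $\nu_1,\nu_2,\ldots\in\cC$ such that
\begin{equation}\label{eq:layers}
Q_j:=\sum_{i=1}^jv_i\nu_{i+1}\ \le\ T\mu_j,\qquad\text{where }\mu_j:=\sum_{i=1}^jw_i\nu_i .
\end{equation}
Choose any $\nu_1\in\cC$. The case $j=0$ of \eqref{eq:layers} is trivial. Suppose that $\nu_1,\dots,\nu_j$ have been chosen and that \eqref{eq:layers} holds for $j-1$. Then $Q_{j-1}\le T\mu_{j-1}\le T\mu_j$, so $R_j=T\mu_j-Q_{j-1}$ is a nonnegative measure. Since $\mu_j/u_j\in\cC$, inequality \eqref{eq:mass} gives
\[
|R_j|\ge h(u_j)-h(u_{j-1})=v_j .
\]
Set $\nu_{j+1}=R_j/|R_j|$. Then $v_j\nu_{j+1}\le R_j$, which is \eqref{eq:layers} for $j$. Moreover $R_j\le T(\mu_j/u_j)\in\cC$, so $\nu_{j+1}\in\cC$.

Let $p=\sum_jw_j\nu_j\in\cC$. We have $Tp\ge T\mu_j\ge Q_j$ for every $j$, and $|Q_j|\to1$. Therefore
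\[
Tp=\sum_{j\ge1}v_j\nu_{j+1}.
\]
Thus the kernel $j\mapsto\nu_j$ maps $(w_1,w_2,w_3,\dots)$ to $p$ and $(0,v_1,v_2,\dots)$ to $Tp$. By the data processing inequality,
\begin{align*}
\Div_f(p,Tp)&\le w_1f(0)+\sum_{j\ge1}\kappa w_j\,f\Big(\frac{v_j}{\kappa w_j}\Big)\\
&\le(1-\kappa)f(0)+\kappa\int_0^1f\Big(\frac{h'(u)}\kappa\Big)\,du .
\end{align*}
The second step is Jensen's inequality, because $v_j/w_j$ is the average of $h'$ over $[u_{j-1},u_j]$. Since $0\le h'\le m$ and $f$ is continuous, the last expression tends to $\Delta_f(h)$ as $\kappa\uparrow1$.
\end{proof}

Theorem~\ref{thm:cost} and its proof have three consequences.

First, the value \eqref{eq:maximin} is zero at $m=1$. For every choice of independent additive noise, there are data densities that it moves by an arbitrarily small amount. Hence Theorem~\ref{thm:main} cannot be obtained within the class of rules in \cite{truong}.

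Second, $m\mapsto\Delta(h_m)$ is continuous, starts at $0$ and tends to $1$. For $0<\delta<1$, the least worst-case expected number of samples that guarantees $\Div\ge\delta$ on $\cC$ is therefore exactly
\[
m^*(\delta)=\min\{m\ge1:\Delta(h_m)=\delta\}.
\]
On the two atomless classes, $B_{h_{m^*(\delta)}}$ gives $\Div=\delta$, so $m^*(\delta)$ is also the optimal cost of equality there.

Third, the distribution in the proof satisfies $Tp\le(m/\kappa)\,p$. So no mechanism of bounded expected cost can guarantee that its output has a part singular to the data.

When atoms are allowed, equality costs more than a lower bound does.

\begin{theorem}\label{thm:atoms}
Let $0<\delta<1$.
\begin{enumerate}
\item[(a)] If $\JSD(p,Tp)=\delta$ for all $p\in\cP$, then $\E_pN=\infty$ for every point mass $p$.
\item[(b)] For an integer $m\ge1$, let $\epsilon_m$ be the infimum of those $\epsilon>0$ for which some mechanism with $N\le m$ satisfies
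\begin{equation}\label{eq:window}
\delta-\epsilon\le\TV(p,Tp)\le\delta\qquad\text{for all }p\in\cP .
\end{equation}
Then $(\delta/48)^{2m+4}\le\epsilon_m\le2e^{-m(1-\delta)^2/2}$.
\end{enumerate}
\end{theorem}

The proof is in Appendix~\ref{app:atoms}. The upper bound in (b) comes from a simple rule. Sort $m$ samples as $X_{(1)}\preceq\dots\preceq X_{(m)}$, draw $U$ uniformly from $(0,1)$, and output
\begin{equation}\label{eq:sort}
Y=\begin{cases}\sigma X_{(m)},&U\le\delta,\\ X_{(\lceil mU\rceil)},&U>\delta.\end{cases}
\end{equation}
This rule keeps the upper bound of \cite{truong} and adds an exponentially close lower bound.

The mechanism of Theorem~\ref{thm:main} is expensive, so $B_{h_m}$ and \eqref{eq:sort} are the rules to use in practice. We do not claim that the tail exponent $1/4$ is optimal. We also leave open whether total variation can be made exact on all of $\cP$ with bounded expected cost.

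Algorithm~\ref{alg:gan} applies Theorem~\ref{thm:main} to $L$ datasets with distributions $p_1,\dots,p_L$. Given weights $\alpha_l\ge0$ that sum to one, put $\pmix=\sum_l\alpha_lp_l$. Since $T$ is not linear, the datasets are mixed before $T$ is applied.

\begin{algorithm}[ht]
\caption{GAN training at a prescribed divergence}\label{alg:gan}
\begin{algorithmic}
\Require Weights $\alpha_1,\dots,\alpha_L$, batch size $n$, and the mechanism $T$ of Theorem~\ref{thm:main}
\For{each training step}
\For{$i=1,\dots,n$}
\State Run $T$, answering each request with a fresh sample from $p_l$ for a fresh $l\sim\alpha$
\State Let $y_i$ be the output, and draw a latent vector $z_i$
\EndFor
\State Update $D$ to increase $\frac1n\sum_i\big[\log D(y_i)+\log(1-D(G(z_i)))\big]$
\State Update $G$ to decrease $\frac1n\sum_i\log(1-D(G(z_i)))$
\EndFor
\end{algorithmic}
\end{algorithm}

\begin{theorem}\label{thm:mix}
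The examples $y_i$ in Algorithm~\ref{alg:gan} are independent with distribution $q=T\pmix$. If a generator satisfies $C_q(G)\le-2+2\epsilon$, then
\begin{align*}
\big|\sqrt{\JSD(\pmix,p_g)}-\sqrt\delta\big|&\le\sqrt\epsilon&&\text{when }\Div=\JSD,\\
\big|\TV(\pmix,p_g)-\delta\big|&\le\sqrt{2\epsilon\ln2}&&\text{when }\Div=\TV .
\end{align*}
In particular, $\Div(\pmix,p_g)\to\delta$ whenever the training criterion tends to its minimum $-2$.
\end{theorem}

\begin{proof}
Each run of $T$ receives fresh independent samples from $\pmix$, which gives the first claim. Theorem~\ref{thm:main} gives $\Div(\pmix,q)=\delta$, and Theorem~\ref{thm:gan} gives $\JSD(q,p_g)\le\epsilon$. The first bound follows because $\sqrt{\JSD}$ is a metric \cite{endres}. Pinsker's inequality, applied to each of $q$ and $p_g$ against their average, gives $\TV(q,p_g)^2\le2\ln2\cdot\JSD(q,p_g)$. The second bound follows from the triangle inequality.
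\end{proof}

\section{EXAMPLES}\label{sec:examples}
The examples below are calculations. We report no training experiments.

\subsection{Gaussian additive noise}
Let $p=\mathcal N(0,s^2I_d)$, and add standard Gaussian noise with probability $\delta$, as in \cite{truong}. By Pinsker's inequality, the resulting total variation is
\[
\delta\cdot\TV\big(\mathcal N(0,s^2I_d),\mathcal N(0,(s^2+1)I_d)\big)\le\delta\sqrt{d/8}\;s^{-2}.
\]
It depends on the scale of the data and tends to zero as $s\to\infty$.

\subsection{Atomless data}
For total variation, $\Delta(h)=\max_u\{u-h(u)\}$. Theorem~\ref{thm:cost} gives the following values, rounded to three decimals.
\begin{center}
\begin{tabular}{lcccccc}
\toprule
Samples per output $m$&1&2&3&4&5&10\\
\midrule
Largest guaranteed $\TV$&0&0.250&0.385&0.472&0.535&0.697\\
Lipschitz bound $1-1/m$&0&0.500&0.667&0.750&0.800&0.900\\
\bottomrule
\end{tabular}
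\end{center}
For $0<\delta\le1/4$ we get $m^*(\delta)=1+4\delta$. Thus $\delta=0.1$ is reached by keeping the larger of two samples $40\%$ of the time, and no rule with a smaller mean cost than $1.4$ guarantees it. For the Jensen--Shannon divergence, the optimum with two samples is $(1+6\ln2-\frac92\ln3)/(4\ln2)\approx0.078$.

\subsection{Data with atoms}
Take $\Div=\TV$, $\delta=0.1$, $d=1$, $\eta=1/2$ and $k=2$. Then $\gamma(p)=0.1/\TV(p,Bp)$. The distance $\TV(p,Bp)$ is $1$ for a point mass, $1/2$ for the uniform distribution on $\{0,1\}$, and $1/4$ for an atomless distribution. The coin in Theorem~\ref{thm:main} has bias $0.1$, $0.2$ and $0.4$ in these three cases, without being told which case holds.

\appendix

\section{Proof of Lemma \ref{lem:max}}\label{app:max}
Put $a(x)=p\{y:y\prec x\}$, $b(x)=p\{y:y\preceq x\}$ and $q=B_hp$. Among $n$ samples, there is a unique maximum in $dx$ with probability $n\,a(x)^{n-1}p(dx)$. Almost surely, ties occur only at atoms. Averaging over $M$ gives
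\begin{equation}\label{eq:law}
q=h'(a)\,p+\sum_xr(x)\,\dirac{\sigma x},\qquad r=h(b)-h(a)-(b-a)h'(a),
\end{equation}
where $r$ vanishes off the atoms of $p$.

If $p$ is atomless and $X\sim p$, exchangeability gives $\E[a(X)^n]=1/(n+1)$ for all $n$. So $a(X)$ is uniform on $[0,1]$, and \eqref{eq:law} gives $q\ll p$ and $\Div_f(p,q)=\Delta_f(h)$.

For general $p$ we use the following fact about quantiles. For each $u\in(0,1)$,
\begin{equation}\label{eq:quantile}
\text{some lower set $A$ has $p(A)=u$,\quad or some $x$ has $a(x)<u<b(x)$.}
\end{equation}
Indeed, choose $t$ with $p\{y_1<t\}\le u\le p\{y_1\le t\}$. If either inequality is an equality, the first alternative holds. Otherwise take $x=t$ when $d=1$. When $d>1$, apply induction to the conditional distribution on $\{y_1=t\}$, at the level $(u-p\{y_1<t\})/p\{y_1=t\}$.

We claim that, for every $\lambda>0$,
\begin{equation}\label{eq:hockey}
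E_\lambda(p,q)\ge\max_{0\le u\le1}\{\lambda u-h(u)\}=\int_0^1(\lambda-h'(u))_+\,du .
\end{equation}
The equality holds because $h$ is convex and $h(0)=0$. Let $u$ be a maximizer. If $u\in\{0,1\}$, test with $A=\emptyset$ or $A=\R^d$. Otherwise $h'(u)=\lambda$, and we apply \eqref{eq:quantile}.

In the first alternative, the output lies in $A$ only if all the samples do. Hence $q(A)\le h(u)$, as required.

In the second, let $A=\{y:y\preceq x\}$, and abbreviate $a=a(x)$, $b=b(x)$. The output lies in $A$ only if all samples lie in $A$ and at most one equals $x$. Hence $q(A)\le h(a)+(b-a)h'(a)$. Using $h'(a)\le\lambda$ and then convexity, we get
\begin{align*}
\lambda p(A)-q(A)&\ge\lambda a-h(a)+(b-a)(\lambda-h'(a))\\
&\ge\lambda a-h(a)+(u-a)(\lambda-h'(a))\ \ge\ \lambda u-h(u).
\end{align*}
This proves \eqref{eq:hockey}.

Enumerate the positive rationals, starting with $1$, and let $f_n$ be the maximum of supporting lines of $f$ at the first $n$ of them. Then $f_n\le f$, and $f_n\uparrow f$ on $(0,\infty)$. Each $f_n$ has the form $c+c't+\sum_jc_j(\lambda_j-t)_+$ with $c_j\ge0$. By \eqref{eq:hockey} and $\int_0^1h'=1$,
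\[
\Div_f(p,q)\ge\Div_{f_n}(p,q)=c+c'+\sum_jc_jE_{\lambda_j}(p,q)\ge\int_0^1f_n(h'(u))\,du .
\]
Since $h'>0$ on $(0,1]$, monotone convergence completes the proof.\qed

\section{Proof of Lemma \ref{lem:holder}}\label{app:holder}
Fix $\lambda>0$ and put $\varphi(u)=(\lambda-h'(u))_+$. Since $\sigma$ is injective, \eqref{eq:law} gives
\begin{equation}\label{eq:split}
E_\lambda(p,B_hp)=\int\varphi(a)\,dp-\sum_x\min\{r(x),s(x)\},\qquad s(x)=\varphi(a(\sigma x))\,p\{\sigma x\}.
\end{equation}
Mark the corresponding objects for $\tilde p$ with a tilde. Write $p_x=p\{x\}$ and $\epsilon=\|p-\tilde p\|\le1$. At every point,
\[
|a-\tilde a|\le\epsilon,\qquad|b-\tilde b|\le\epsilon,\qquad|p_x-\tilde p_x|\le2\epsilon .
\]
Also $0\le h^{(j)}\le k^j$ on $[0,1]$. Thus $\varphi$ is nonincreasing, $k^2$-Lipschitz and at most $\lambda$, and its range has length at most $k$.

The superlevel sets of $\varphi\circ a$ are lower sets. Integrating over the levels gives $|\int\varphi(a)\,d(p-\tilde p)|\le k\epsilon$. Therefore
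\begin{equation}\label{eq:first}
\Big|\int\varphi(a)\,dp-\int\varphi(\tilde a)\,d\tilde p\Big|\le(k+k^2)\epsilon .
\end{equation}

For the sum in \eqref{eq:split}, Taylor's formula gives
\[
r(x)=p_x^2\int_0^1(1-t)\,h''\big((1-t)a(x)+tb(x)\big)\,dt .
\]
Hence $r(x)\le k^2p_x^2$ and
\[
|r(x)-\tilde r(x)|\le k^2\epsilon\,(p_x+\tilde p_x)+k^3\epsilon\,\tilde p_x .
\]
From the definition of $s$ we have $|s(x)-\tilde s(x)|\le(2\lambda+k^2)\epsilon$. At each $x$,
\begin{align*}
|\min\{r,s\}-\min\{\tilde r,\tilde s\}|
&\le\min\{r,|s-\tilde s|\}+|r-\tilde r|\\
&\le\sqrt{r\,|s-\tilde s|}+|r-\tilde r|\\
&\le k\,p_x\sqrt{(2\lambda+k^2)\epsilon}+|r-\tilde r| .
\end{align*}
Sum over the atoms of $p$ and $\tilde p$, and add \eqref{eq:first}. For a constant $c_k$ we obtain
\[
|E_\lambda(p,B_hp)-E_\lambda(\tilde p,B_h\tilde p)|\le c_k\sqrt{(1+\lambda)\epsilon}.
\]
For $\lambda\le\beta$ both terms on the left vanish, since $B_hp\ge\beta p$ and $B_h\tilde p\ge\beta\tilde p$. By \eqref{eq:rep}, the lemma holds with
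\[
H=c_k\int_{(\beta,\infty)}\sqrt{1+\lambda}\;\omega(d\lambda),
\]
which is finite for both divergences.\qed

\section{Proof of Lemma \ref{lem:coin}}\label{app:coin}
Fix points $x_1,\dots,x_{2n}$, and let $\hat p_j$ be the empirical distribution of the first $j$. Use independent fair signs $\xi_1,\dots,\xi_n$ to select one point from each pair $(x_i,x_{n+i})$. The empirical distribution $\hat p_\xi$ of the selected points satisfies
\[
\hat p_\xi-\hat p_{2n}=\frac1{2n}\sum_{i=1}^n\xi_i(\dirac{x_i}-\dirac{x_{n+i}}).
\]
A lower set meets a sorted list in an initial segment. So $\sup_{A\text{ lower}}|\sum_i\xi_i\mathbf 1_A(x_i)|$ is at most the largest absolute value of an $n$-step simple random walk. Its mean is at most $2\sqrt n$ by Doob's $L^2$ inequality. The same holds for the points $x_{n+i}$, and hence
\begin{equation}\label{eq:half}
\E_\xi\|\hat p_\xi-\hat p_{2n}\|\le2/\sqrt n .
\end{equation}
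Define $W_n=\gamma(\hat p_{2n})-\E_\xi\gamma(\hat p_\xi)$. By \eqref{eq:half} and Jensen's inequality, for \emph{every} choice of the points,
\begin{equation}\label{eq:W}
|W_n|\le\sqrt2\,H\,n^{-1/4}.
\end{equation}

Now let the points be independent samples from $p$, and put $g_n=\E\gamma(\hat p_n)$. Then $\E W_n=g_{2n}-g_n$. Given the first $n$ samples, $2(\hat p_n-\hat p_{2n})$ has conditional mean $\hat p_n-p$. Jensen's inequality, exchangeability and \eqref{eq:half} give
\[
|g_n-\gamma(p)|\le H\big(2\,\E\|\hat p_n-\hat p_{2n}\|\big)^{1/2}\le2H\,n^{-1/4}.
\]
Thus $g_n\to\gamma(p)$.

Choose a positive integer $n_0\ge(9H/\beta)^4$ and let $n_j=2^jn_0$. Draw $J\ge0$ independently of the data, with $\Prob(J=j)=\pi_j=(1-2^{-1/4})2^{-j/4}$. Read $2n_J$ samples and compute
\[
\Gamma=\gamma(\hat p_{n_0})+W_{n_J}/\pi_J .
\]
Since $\sqrt2/(1-2^{-1/4})<9$, inequality \eqref{eq:W} gives $|W_{n_J}|/\pi_J\le9Hn_0^{-1/4}\le\beta$. So $\Gamma\in[0,1]$ always, and
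\[
\E\Gamma=g_{n_0}+\sum_{j\ge0}(g_{n_{j+1}}-g_{n_j})=\gamma(p).
\]
Output $1$ with probability $\Gamma$. The number of samples satisfies $\Prob(2n_J>n)\le(2n_0/n)^{1/4}$.\qed

\section{Proof of Theorem \ref{thm:atoms}}\label{app:atoms}
In both impossibility arguments we fix $x\in\R^d$ and write
\[
T\dirac{x}=(1-c)\dirac{x}+c\nu,\qquad\nu\in\cP,\quad\nu\{x\}=0 .
\]
We then contaminate $\dirac{x}$ with $\nu$, so that the data already contain what the mechanism adds.

\paragraph{Part (a).}
By \eqref{eq:rep} and \eqref{eq:psi}, $\psi(1,1-c)=1-\delta$, so $0<c<1$. Suppose that $m=\E_{\dirac{x}}N$ is finite, and let $p_\tau=(1-\tau)\dirac{x}+\tau\nu$. By \eqref{eq:mono}, the measure $T((1-\tau)\dirac{x})$ lies below both $Tp_\tau$ and $T\dirac{x}$, and it has mass at least $1-m\tau$. It therefore equals $t_\tau\dirac{x}+\rho_\tau\nu$, where
\[
t_\tau\ge1-c-m\tau,\qquad0\le\rho_\tau\le c,\qquad\int(c-\rho_\tau)\,d\nu\le m\tau .
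\]
For small $\tau$, Markov's inequality gives $\nu\{\rho_\tau\ge c/2\}\ge1/2$. The function $\psi$ is nonnegative, nondecreasing in each argument, and smooth near $(1,1-c)$. Hence
\begin{align*}
1-\JSD(p_\tau,Tp_\tau)&\ge\psi(1-\tau,1-c-m\tau)+\tfrac12\psi(\tau,c/2)\\
&\ge1-\delta-O(\tau)+\frac\tau4\log\frac c{2\tau}.
\end{align*}
For small $\tau>0$ this exceeds $1-\delta$, a contradiction.

\paragraph{Part (b), upper bound.}
Let $q$ be the distribution of $Y$ in \eqref{eq:sort}. The point $X_{(\lceil mU\rceil)}$ is a uniformly chosen sample, so it has distribution $p$. It equals $Y$ unless $U\le\delta$. Hence $\TV(p,q)\le\delta$.

Put $u=(1+\delta)/2$. By \eqref{eq:quantile} there is a lower set $A$ with $p(A)\ge u\ge p(\sigma^{-1}A)$. In the second alternative of \eqref{eq:quantile}, take the set of all points up to and including the atom. If at least $\delta m$ samples lie in $A$ and $U\le\delta$, then $X_{(\lceil mU\rceil)}\in A$. If $\sigma X_{(m)}\in A$, then all samples lie in $\sigma^{-1}A$. By Hoeffding's inequality,
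\begin{align*}
p(A)-q(A)&=\Prob\big(U\le\delta,\ X_{(\lceil mU\rceil)}\in A\big)-\delta\,\Prob(\sigma X_{(m)}\in A)\\
&\ge\delta\big(1-e^{-m(1-\delta)^2/2}-u^m\big)\ \ge\ \delta-2e^{-m(1-\delta)^2/2}.
\end{align*}

\paragraph{Part (b), lower bound.}
Suppose that $N\le m$ and that \eqref{eq:window} holds. Then $Tp$ is the image of $p^{\otimes m}$ under a fixed Markov kernel. We may assume $12^m\epsilon<\delta$, since otherwise the bound is immediate. As $c=\TV(\dirac{x},T\dirac{x})$, we have $\delta/2\le c\le\delta$.

We first show that the atoms of $\nu$ are small:
\begin{equation}\label{eq:small}
c\,\nu\{y\}\le12^m\epsilon\qquad(y\in\R^d).
\end{equation}
We use the following form of the Remez inequality \cite[Theorem~5.1.1]{borwein}. If $P$ is a real polynomial of degree at most $m$ and $F\subseteq[0,1]$ has Lebesgue measure $\ell>0$, then $\sup_{[0,1]}|P|\le(4/\ell)^m\sup_F|P|$.

Let $y\ne x$ and $p_t=(1-t)\dirac{x}+t\dirac{y}$. For each of the three nonempty sets $A\subseteq\{x,y\}$, the function $P_A(t)=p_t(A)-Tp_t(A)$ is a polynomial of degree at most $m$. Since $\TV(p_t,Tp_t)$ is positive, it is the largest of the three. So for one such $A$ we have $|P_A-\delta|\le\epsilon$ on a set of measure at least $1/3$. By the Remez inequality, $|P_A-\delta|\le12^m\epsilon<\delta$ on $[0,1]$. In particular $P_A(0)$ and $P_A(1)$ are positive, which forces $A=\{x,y\}$. Thus $c-c\nu\{y\}=P_A(0)\ge\delta-12^m\epsilon$, and \eqref{eq:small} follows from $c\le\delta$.

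Now let $s=\delta/4$ and $p=s\dirac{x}+(1-s)\nu$. Choose a Borel set $A$ with $p(A)-Tp(A)\ge\delta-\epsilon$. Then $\nu(A)\ge\delta-\epsilon-s\ge\delta/2$. Draw $Y_1,\dots,Y_n$ independently from $\nu$, and put
\[
S=\{x,Y_1,\dots,Y_n\},\qquad\hat p=s\dirac{x}+\frac{1-s}n\sum_{i=1}^n\dirac{Y_i}.
\]
We have $\E\hat p(A\cap S)=p(A)$. After averaging over the $Y_i$, a list of $m$ samples from $\hat p$ can be coupled to agree with $m$ samples from $p$ unless some index $i$ is drawn twice. Hence
\[
\E\,T\hat p(A)\le Tp(A)+m^2/n .
\]
All $m$ samples equal $x$ with probability $s^m$, so $T\hat p\ge s^mc\nu$. Together with \eqref{eq:small}, this gives
\[
T\hat p(A\setminus S)\ge s^m\delta^2/4-n\,12^m\epsilon .
\]
Apply the upper bound in \eqref{eq:window} to $\hat p$, with the test set $A\cap S$:
\[
\delta\ge\E\big[\hat p(A\cap S)-T\hat p(A\cap S)\big]\ge\delta-\epsilon-\frac{m^2}n+\frac{s^m\delta^2}4-n\,12^m\epsilon .
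\]
With $n=\lceil\epsilon^{-1/2}\rceil\le2\epsilon^{-1/2}$, we obtain
\[
\frac{\delta^2}4\Big(\frac\delta4\Big)^m\le(1+m^2+2\cdot12^m)\sqrt\epsilon\le3\cdot12^m\sqrt\epsilon .
\]
Hence $\sqrt\epsilon\ge(\delta/48)^{m+2}$.\qed

\end{document}
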